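\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{natbib}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{Conserved radii and the convergence rate of Haar mixture kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Haar-Weave-Metropolis kernel was designed to combine gradient information with the robustness of Haar mixtures for heavy-tailed targets. Its exponential ergodicity was left open. We show that it is never exponentially ergodic for a positive $C^1$ density. For one Weave step per iteration, we identify the proposal with a random half-turn of Euclidean space and determine the rate of convergence for heavy-tailed targets. The rate is governed by how nearly the normal lines of the potential meet in one point. For a Student distribution with $\nu$ degrees of freedom and a misplaced centre it can be exactly $n^{-\nu/4}$, which is slower than the random-walk Metropolis kernel. We then show that a conserved radius is the only obstruction in general. A Markov kernel with a regularly varying target and a directionally irreducible scaling limit, reversible or not, is exponentially ergodic if and only if the limit conserves no radius. Finally, we give exponentially ergodic Haar mixture versions of the Hamiltonian and Weave kernels.
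\end{abstract}

{\small\textbf{\textit{Keywords---}} Markov chain, Haar measure, exponential ergodicity, heavy tails, random isometries}

\section{Introduction}

Posterior distributions with polynomial tails arise from robust priors and from integrating out scale parameters. They are difficult for Markov chain Monte Carlo, because a chain with steps of bounded size needs a long time to return from the tail. Neither the random-walk Metropolis kernel \citep{JT} nor the usual Hamiltonian Monte Carlo kernel \citep{LBBG} is exponentially ergodic for such targets.

One remedy is to transform the state space \citep{JG,YLR,GLRY,BM}; see \citet{MFY} for quantitative bounds. Another is to treat the scale of the proposal as a latent variable with the Haar measure as its prior. This gives the mixed preconditioned Crank--Nicolson kernel, which is exponentially ergodic for classes of both heavy-tailed and light-tailed targets \citep{K17}. In discrete time, these guarantees mostly concern proposals that do not use the gradient.

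\citet{KS} introduced the Haar-Weave-Metropolis kernel to bring the gradient into the Haar mixture. It performed well in their experiments, and they left its exponential ergodicity open. Behind this lies a broader question: when does a kernel whose steps are proportional to $|x|$ converge exponentially fast? Checking a drift condition by hand is hard for a deterministic transform, since one has to follow its trajectories.

We answer both questions. First, the Haar-Weave-Metropolis kernel is not exponentially ergodic for any positive $C^1$ density and any number $L$ of Weave steps, and it is reducible for spherically symmetric targets (Theorem \ref{thm:never}). For $L=1$, the choice made in all the experiments of \citet{KS}, we find the rate. The proposal is a half-turn about a random line. An explicit function $D(r)$ measures how far the lines seen from radius $r$ are from being concurrent. The distance to equilibrium after $n$ iterations is essentially the target probability of $\{x:D(|x|)\le 1/n\}$ (Theorem \ref{thm:rate}). This gives the exact polynomial exponent for smooth heavy-tailed targets (Theorem \ref{thm:exponent}). In particular, better preconditioning can make the exponent worse.

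Second, consider any kernel that has a scaling limit at infinity. Under an irreducibility condition, either the limit conserves a radius or the kernel is exponentially ergodic, and not both (Theorem \ref{thm:general}). No drift has to be computed, because invariance of the target forces its sign.

Several ideas come from earlier work. The Hug transform is exact on spherical level sets, and it is paired with a second kernel in order to cross level sets \citep{LS,AS}. Lemma \ref{lem:isometry} is a local and elementary relative of the spectral gap estimate for random isometries of \citet{LV}. We pass from weak Poincar\'e inequalities to rates as in \citet{RW} and \citet{ALPW}. Deriving a drift condition from a negative Lyapunov exponent is standard in time series \citep{CP}, and the link between a tail index and a moment of the limit chain goes back to \citet{Kesten}; see also \citet{JS}. We use that link in the direction that suits Monte Carlo, where the tail is known and the stability of the chain is not.

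Section \ref{sec:halfturn} describes the half-turn structure, and Section \ref{sec:poincare} proves a Poincar\'e inequality for it. Section \ref{sec:rate} determines the rate. Section \ref{sec:general} contains the general criterion and the two exponentially ergodic kernels.

\subsection{Notation}

Throughout, $d\ge2$. Positive constants $c,C$ may change from line to line, and may depend on $d$, the tuning parameters and the target. We write $a\asymp b$ if $cb\le a\le Cb$. The normal distribution is $\mathcal N_d(\mu,\Sigma)$, and $\mathcal G(a,b)$ is the gamma distribution with shape $a$ and rate $b$. Unless indicated otherwise, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\Var$ refer to $L^2(\Pi)$, where $\Pi$ is the target.

A kernel $P$ is exponentially ergodic if $\|P^n(x,\cdot)-\Pi\|_{\mathrm{TV}}\le C(x)\rho^n$ for some $\rho<1$ and $\Pi$-almost every $x$. It has a spectral gap if its norm on the centred functions of $L^2(\Pi)$ is less than one. For reversible kernels, exponential ergodicity implies a spectral gap, and the converse holds under irreducibility \citep{RR,RT}. We measure the rate by the total variation distance from a warm start,
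\[
\Delta(n)=\sup_{\mu\le2\Pi}\ \sup_{|f|\le1}|\mu P^nf-\Pi f|,
\]
where $\mu$ ranges over probability measures. This is non-increasing in $n$. For reversible $P$ and $0\le f\le1$,
\begin{equation}\label{eq:delta}
\Var(f)-2n\langle f,(I-P)f\rangle\ \le\ \Delta(2n)\ \le\ \sup_{|g|\le1}\Var(P^ng).
\end{equation}
For the left inequality, take $\dif\mu/\dif\Pi=1+f-\Pi f$ and use $1-\lambda^{2n}\le2n(1-\lambda)$ on $[-1,1]$. The right one follows from the Cauchy--Schwarz inequality.

\section{Weave transform as a random half-turn}\label{sec:halfturn}

\subsection{Haar-Weave-Metropolis kernel}

Write $\Pi(\dif x)=\pi(x)\dif x=e^{-U(x)}|x|^{-d}\dif x$. Let $\xi$ be a measurable vector field; the standard choice is $\xi=\nabla U$. Put $R(z)=I-2\xi(z)\xi(z)^\top/|\xi(z)|^2$, and $R(z)=-I$ if $\xi(z)=0$. Fix $h\in(0,\pi/2)$ and $L\in\mathbb N$.

\begin{definition}[\citealp{KS}]
The circle transform is $(x,v)\mapsto(x\cos h+v\sin h,\,-x\sin h+v\cos h)$, and the bounce transform is $(x,v)\mapsto(x,R(x)v)$. A Weave step applies circle, bounce and circle, in this order. From $x$, the Haar-Weave-Metropolis kernel draws $g\sim\mathcal G(d/2,|x|^2/2)$ and $v\sim\mathcal N_d(0,g^{-1}I)$, and makes $L$ Weave steps. It accepts the final position $y$ with probability $\min\{1,e^{U(x)-U(y)}\}$.
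\end{definition}

For every $\xi$, the proposal is reversible with respect to $|x|^{-d}\dif x$, and the kernel $P$ is $\Pi$-reversible \citep[Section 4.3]{KS}. The version with a centre $M$ and a preconditioning matrix $\Sigma$ reduces to this one by an affine change of variables.

Integrating out $g$ gives $v=|x|V$, where $V$ has density proportional to $(1+|V|^2)^{-d}$. The first bounce takes place at $z=x\cos h+v\sin h$, whose density satisfies
\begin{equation}\label{eq:q}
q(x,z)\asymp|x|^d(|x|+|z|)^{-2d}.
\end{equation}
This is the proposal density of the mixed preconditioned Crank--Nicolson kernel.

A \emph{half-turn} about a line is the isometry that fixes the line and reverses all directions orthogonal to it. It is an involution, and its linear part is $2nn^\top-I$, where $n$ is a unit vector along the line. Let $\Lambda(z)=(I+R(z))/2$. This is the projection orthogonal to $\xi(z)$, or zero if $\xi(z)=0$.

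\begin{proposition}\label{prop:halfturn}
A Weave step that bounces at $z$ sends the position $x$ to
\begin{equation}\label{eq:T}
T_zx=x+2\Lambda(z)(z\cos h-x).
\end{equation}
The map $T_z$ is the half-turn about the line $z\cos h+\R\xi(z)$, or the identity if $\xi(z)=0$. For all $a,x\in\R^d$,
\begin{equation}\label{eq:radius}
\bigl|\,|T_zx-a|-|x-a|\,\bigr|\le|T_za-a|,\qquad |T_z0|\le2|z|.
\end{equation}
\end{proposition}

\begin{proof}
If $w$ is the velocity just before the bounce, then $w\sin h=z\cos h-x$. The new position is $z\cos h+R(z)w\sin h$, which is (\ref{eq:T}). The first inequality follows from $|T_zx-T_za|=|x-a|$, and the second from (\ref{eq:T}).
\end{proof}

\subsection{Conservation of the radius}

By (\ref{eq:radius}), the distance from a point that lies on every axis cannot change. The term $-d\log|x|$, which the Haar measure contributes to $U$, makes the origin nearly such a point.

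\begin{theorem}\label{thm:never}
Suppose that $\pi$ is positive and continuously differentiable on $\R^d$, and let $\xi=\nabla U$.
\begin{enumerate}
\item For every $L$, the kernel $P$ has no spectral gap, so it is not exponentially ergodic. If $d\ge5$, then $\Delta(n)\ge cn^{-d/2}$.
\item If $\pi$ is a function of $|x|$, then $|x|$ is constant along the chain, for every $L$.
\item If $L=1$ and $\pi$ is not a function of $|x|$, then every $P$-invariant set has probability $0$ or $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We have $\xi(z)=-d\,z/|z|^2-\nabla\log\pi(z)$ and $\Lambda(z)\xi(z)=0$. Hence $|\Lambda(z)z|\le|z|^2|\nabla\log\pi(z)|/d$. Together with (\ref{eq:radius}) for $|z|\ge1$, this gives $|T_z0|\le C|z|^2$ for all $z$. Both transforms preserve $|x|^2+|v|^2$, so the proposal satisfies
\[
\bigl|\,|y|-|x|\,\bigr|\le CL|x|^2(1+|V|^2).
\]
Let $\psi$ be the piecewise linear function that equals $1$ on $[5,6]$ and vanishes outside $[4,7]$. For $f(x)=\psi(|x|/r)$ and small $r$, we have $\Var(f)\asymp r^d$. By reversibility,
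\begin{equation}\label{eq:support}
\langle f,(I-P)f\rangle\le\int_{f(x)>0}\Pi(\dif x)\int P(x,\dif y)(f(y)-f(x))^2.
\end{equation}
The right-hand side is at most $Cr^d\,\E\min\{1,r^2(1+|V|^2)^2\}=o(r^d)$. Thus there is no spectral gap. If $d\ge5$, then $\E|V|^4<\infty$ and the bound is $Cr^{d+2}$. Use (\ref{eq:delta}) with $r$ a small multiple of $n^{-1/2}$.

2. In this case $\xi(z)$ is parallel to $z$, so $T_z0=0$ for all $z$. Apply (\ref{eq:radius}).

3. Let $B$ be an invariant set. The isometries that preserve $B$ up to null sets form a closed group. Since $q$ and the acceptance probability are positive, the group contains $T_z$ for almost every $z$. By continuity it contains $T_z$ whenever $z\ne0$ and $\xi(z)\ne0$. Letting $z\to0$ along rays, we obtain all half-turns about lines through the origin, and hence $SO(d)$. By assumption $p=T_z0\ne0$ for some $z$. By conjugation, the group also contains the rotations about $p$. It therefore contains the translations by $O'(I-O)p$ for $O,O'\in SO(d)$, and these generate all translations. Thus $B$ is null or conull.
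\end{proof}

\section{Poincar\'e inequality for random half-turns}\label{sec:poincare}

We now prove a quantitative converse of (\ref{eq:radius}): if the axes do not meet, then the half-turns mix an annulus. The proposal need not have a density, so we do not use a minorisation. Instead, we compose half-turns so that their linear parts cancel and only a translation is left.

Let $A=\{1\le|x|<4\}$ and $A'=\{1/2\le|x|\le8\}$. In this section norms refer to the Lebesgue measure, and $f_A$ is the average of $f$ over $A$.

\begin{lemma}\label{lem:isometry}
There are $\epsilon\in(0,1/4)$ and $C$, depending only on $d$, with the following property. Let $S$ and $T$ be random half-turns with $|S0|,|T0|\le\epsilon$, and suppose that the direction of the axis of $S$ is uniformly distributed. Then for all bounded measurable $f$ and $g$,
\[
\inf_{a\in\R^d}\E|Ta-a|^2\ \|f-f_A\|^2_{L^2(A)}\le C\,\E\bigl[e(S)^2+e(T)^2\bigr],
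\]
where $e(S)=\|f\circ S-g\|_{L^2(A')}$.
\end{lemma}

\begin{proof}
We may take $S$ and $T$ independent. Let $\delta_0=1/20$, $\epsilon=\delta_0/(8d+2)$ and $A''=\{3/4\le|x|\le5\}$. Consider a word $W_m=S_m\cdots S_1$ of even length $m\le8d+2$, whose letters are half-turns that move the origin by at most $\epsilon$. Each partial product $W_i$ maps $A''$ into $A'$, and
\[
f\circ W_{2i}-f\circ W_{2i-2}=\bigl((f\circ S_{2i}-g)-(f\circ S_{2i-1}-g)\bigr)\circ W_{2i-1}.
\]
Therefore
\begin{equation}\label{eq:word}
\|f\circ W_m-f\|_{L^2(A'')}\le\sum_{i=1}^me(S_i).
\end{equation}

(a) We first build a random word $G$ of length $2d$ such that each letter has the law of $S$ and the linear part of $G$ is Haar distributed on $SO(d)$. Every $O\in SO(d)$ is a product of an even number, at most $d$, of hyperplane reflections. Inserting pairs of equal factors, we can write $O=\prod_{i=1}^{2d}(2n_in_i^\top-I)$, with unit vectors $n_i$ depending measurably on $O$. Take independent Haar distributed $O$ and $O'$, and draw the $i$th letter from the conditional law of $S$ given the direction $O'n_i$. This direction is uniform, so the letter has the law of $S$. The linear part of the word is $O'OO'^{-1}$, which is Haar distributed.

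(b) Let $J=TS$, with linear part $M\in SO(d)$. Draw $G$ independently of $(S,T)$, and let $Q$ be its linear part. Then draw $G'$ from the conditional law of the word in (a) given that its linear part is $QM$. Given $(S,T)$, both $G$ and $G'$ have the law in (a). The word $W=G'^{-1}GJ$ has the identity as linear part, so it is the translation by some vector $b$, with $|b|\le\delta_0$. Evaluating $W$ at $J^{-1}G^{-1}0$ gives
\[
b=G'^{-1}0-J^{-1}G^{-1}0,\qquad \E[b\mid S,T]=a_0-J^{-1}a_0,
\]
where $a_0=\E[G^{-1}0]$. Note that $|a_0-J^{-1}a_0|=|Ta_0-Sa_0|$. Put $a_1=\E[Sa_0]$ and $a=(a_0+a_1)/2$. Since $T$ is an affine isometric involution,
\[
|Ta-a|\le\tfrac12|Ta_0-a_1|+\tfrac12|Ta_1-a_0|=|Ta_0-a_1|.
\]
Using Jensen's inequality twice,
\begin{equation}\label{eq:b}
\E|b|^2\ge\E|Ta_0-Sa_0|^2\ge\E|Ta_0-a_1|^2\ge\E|Ta-a|^2.
\end{equation}

(c) Let $\dif\omega$ be the uniform distribution on the unit sphere, and put
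\[
\Psi(\delta)=\int\|f(\cdot+\delta\omega)-f\|^2_{L^2(A'')}\,\dif\omega.
\]
If $G''$ is an independent copy of $G$, then $G''WG''^{-1}$ is a translation of length $|b|$ in an independent uniform direction. It is a word of length $8d+2$, and each letter has the law of $S$ or of $T$. By (\ref{eq:word}),
\begin{equation}\label{eq:Psi}
\E\Psi(|b|)\le C\,\E[e(S)^2+e(T)^2].
\end{equation}

(d) Let $0<\delta,t\le\delta_0$. Two points at distance $t$ can be joined by $\lfloor t/\delta\rfloor$ collinear segments of length $\delta$, followed by two more that form an isosceles triangle. This path has at most $3\delta_0/\delta$ segments and stays within $2\delta_0$ of its start. Rotate it uniformly at random. Minkowski's inequality gives
\[
\int\|f(\cdot+t\omega)-f\|^2_{L^2(A)}\,\dif\omega\le C\delta^{-2}\Psi(\delta).
\]
Integrating over $t$, we get the same bound for the integral of $(f(x)-f(y))^2$ over $x,y\in A$ with $|x-y|\le\delta_0$. The annulus is connected, so it is a finite union of sets of diameter at most $\delta_0$ that are linked by overlaps of positive measure. Comparing the averages of $f$ on overlapping sets, we obtain $\delta^2\|f-f_A\|_{L^2(A)}^2\le C\Psi(\delta)$. Put $\delta=|b|$, take expectations, and use (\ref{eq:b}) and (\ref{eq:Psi}).
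\end{proof}

\section{Convergence rate of the Haar-Weave-Metropolis kernel}\label{sec:rate}

\subsection{Rate in terms of the axes}

In this section $L=1$. Let $\lambda_r(\dif z)$ be the probability measure proportional to $r^d(r+|z|)^{-2d}\dif z$. By (\ref{eq:q}), it is comparable to the law of the bounce point when $|x|\asymp r$.

\begin{definition}[Concurrency defect]
For $r,t>0$, let
\[
D(r)=\inf_{a\in\R^d}\int\min\Bigl\{1,\frac{|T_za-a|^2}{r^2}\Bigr\}\lambda_r(\dif z),\qquad
\Theta(t)=\Pi(\{x:D(|x|)\le t\}).
\]
\end{definition}

Here $|T_za-a|$ is twice the distance from $a$ to the axis of $T_z$. For $K\ge1$ we have $K^{-d}\lambda_r\le\lambda_{Kr}\le K^d\lambda_r$, and so
\begin{equation}\label{eq:doubling}
K^{-d-2}D(r)\le D(Kr)\le K^dD(r).
\end{equation}
Let $m(r)=\Pi(r\le|x|<2r)$ and $m_j=m(2^j)$. We use the following conditions.
\begin{itemize}
\item[(A1)] We have $\pi(x)\asymp\pi(y)$ for $0<|x|\le|y|\le2|x|$. For some $\rho<1$, we have $m_j\le C\rho^{|j-i|}m_i$ whenever $0\le i\le j$ or $j\le i\le0$.
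\item[(A2)] For every $r$, the image of $\lambda_r$ restricted to $\{|z|\le r,\ \xi(z)\neq0\}$ under $z\mapsto\R\xi(z)$ is at least $c$ times the uniform distribution on directions.
\item[(A3)] For some $\eta>0$, we have $D(Kr)\le CK^{d-\eta}D(r)$ for all $K\ge1$ and $r>0$.
\end{itemize}
Condition (A1) describes polynomial tails, and (A3) slightly strengthens (\ref{eq:doubling}). We verify all three for smooth targets in Section \ref{sec:exponent}.

For bounded $f$, put
\[
\mathcal E(f)=\|f\|^2-\|Pf\|^2=\iint\Pi(\dif x)P(x,\dif y)(f(y)-Pf(x))^2,
\]
and let $\mathcal E_r(f)$ be the same integral restricted to $x\in rA'$.

\begin{proposition}\label{prop:shell}
Under (A1)--(A3), for all $r>0$,
\[
D(r)\int_{rA}(f-f_{rA})^2\,\dif\Pi\le C\mathcal E_r(f).
\]
\end{proposition}

\begin{proof}
We first prove this with $D(r)$ replaced by
\[
D_0(r)=\inf_ar^{-2}\int_{|T_z0|\le\epsilon r}|T_za-a|^2\lambda_r(\dif z).
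\]
If $x\in rA'$ and $|T_z0|\le\epsilon r$, then $|T_zx|\asymp r$, so the acceptance probability is bounded below by (A1). Hence, with $g=Pf$,
\[
\mathcal E_r(f)\ge c\,m(r)r^{-d}\int_{|T_z0|\le\epsilon r}\lambda_r(\dif z)\int_{rA'}(f(T_zx)-g(x))^2\dif x.
\]
By (A2) at radius $\epsilon r/2$, there is a probability measure on $\{|z|\le\epsilon r/2\}$, bounded by $C\lambda_r$, under which the axis of $T_z$ has a uniform direction. Let $S$ be $T_z$ under this measure. Let $T$ be $T_z$ under $\lambda_r$ conditioned on $\{|T_z0|\le\epsilon r,\ \xi(z)\ne0\}$; if this event is null, then $D_0(r)=0$. Apply Lemma \ref{lem:isometry} after rescaling by $r$, and multiply by the probability of the event. This proves the claim for $D_0$.

It remains to show $D(r)\le CD_0(r)$. Suppose that $|a|>3r$. By (A2), with $\lambda_r$-probability at least $c$ we have $|z|\le r$ and the axis makes an angle of at least $\pi/4$ with $\R a$. In that case $|T_za-a|\ge\sqrt2|a|-2r\ge r$. Thus
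\begin{equation}\label{eq:centre}
\text{the integral defining $D(r)$ is at least $c$ whenever $|a|>3r$.}
\end{equation}
If $|a|\le3r$, then $|T_z0|>7r$ implies $|T_za-a|\ge r$. The two cases together give $\lambda_r(|T_z0|>7r)\le CD(r)$. Use this at radius $\epsilon r/7$. On $\{|z|>\epsilon r/2\}$ we have $\lambda_{r/K}\le CK^{-d}\lambda_{\epsilon r/7}$. By (\ref{eq:doubling}) and (A3),
\[
\lambda_{r/K}(|T_z0|>\epsilon r)\le CK^{-d}D(r)\le CK^{-\eta}D(r/K),
\]
with $C$ independent of $K\ge1$. Splitting the integral that defines $D(r/K)$, we obtain
\[
D(r/K)\le K^{d+2}D_0(r)+CK^{-\eta}D(r/K).
\]
Fix $K$ with $CK^{-\eta}\le1/2$, and use (\ref{eq:doubling}) again.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $L=1$, let $\xi$ be any measurable vector field, and assume (A1) and (A2).
\begin{enumerate}
\item The kernel $P$ has a spectral gap if and only if $\inf_rD(r)>0$.
\item If (A3) also holds, then for all $n\ge1$,
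\[
c\,\Theta(c/n)\le\Delta(n)\le C\inf_{t>0}\bigl\{\Theta(t)+e^{-cnt}\bigr\}.
\]
If moreover $\Theta(t)\asymp t^\beta$ as $t\to0$ for some $\beta>0$, then $\Delta(n)\asymp n^{-\beta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with the lower bounds, which do not use (A3). Suppose that $D(r)\le t$ with $t$ small, and choose $a$ for which the integral defining $D(r)$ is at most $2t$. By (\ref{eq:centre}), $|a|\le3r$. The function $f(x)=\psi(|x-a|/r)$, with $\psi$ as in Theorem \ref{thm:never}, is supported in $\{r\le|x|\le10r\}$. By (A1), (\ref{eq:q}), (\ref{eq:radius}) and (\ref{eq:support}),
\begin{equation}\label{eq:test}
\Var(f)\asymp m(r),\qquad\langle f,(I-P)f\rangle\le Ct\,m(r).
\end{equation}
Hence there is no spectral gap if $\inf D=0$. Taking $t=c/n$ in (\ref{eq:delta}) gives $\Delta(n)\ge c\,m(r)$. By the geometric decay in (A1), $\Theta(t)\le C\sup\{m(r):D(r)\le t\}$. This proves the lower bound in part 2.

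Now assume (A3). We prove the weak Poincar\'e inequality
\begin{equation}\label{eq:wpi}
\Var(f)\le Ct^{-1}\mathcal E(f)+C\Theta(t)\qquad(|f|\le1,\ 0<t\le1).
\end{equation}
Call $j\in\mathbb Z$ bad if $D(2^j)\le2^{-d}t$. Then $m_j\le\Theta(t)$ by (\ref{eq:doubling}). If $0$ is bad, (\ref{eq:wpi}) is trivial. Otherwise, let $\mathcal I$ be the largest interval of integers that contains $0$ and no bad index. By (A1), the complement of $\bigcup_{j\in\mathcal I}2^jA$ has probability at most $C\Theta(t)$.

Put $f_j=f_{2^jA}$ and $V_j=\int_{2^jA}(f-f_j)^2\dif\Pi$. The sets $2^jA'$ have bounded overlap, so Proposition \ref{prop:shell} gives $\sum_{j\in\mathcal I}V_j\le Ct^{-1}\mathcal E(f)$. Consecutive annuli share a dyadic shell, so $m_j(f_{j+1}-f_j)^2\le C(V_j+V_{j+1})$. For $j>0$, (A1) gives
\[
\sqrt{m_j}\,|f_j-f_0|\le C\sum_{i=0}^{j-1}\rho^{(j-i)/2}\sqrt{m_i}\,|f_{i+1}-f_i|,
\]
and similarly for $j<0$. By Young's convolution inequality, $\sum_{j\in\mathcal I}m_j(f_j-f_0)^2\le C\sum_{j\in\mathcal I}V_j$. Since $\Var(f)\le\|f-f_0\|^2$, we obtain (\ref{eq:wpi}).

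If $\inf D>0$, then (A3) holds because $D\le1$, and $\Theta(t)=0$ for small $t$. Then (\ref{eq:wpi}) gives a spectral gap, which completes part 1.

For part 2, let $u_n=\Var(P^nf)$ with $|f|\le1$. By (\ref{eq:wpi}),
\[
u_n-u_{n+1}=\mathcal E(P^nf)\ge ct\,(u_n-C\Theta(t)).
\]
Thus $u_n\le C\Theta(t)+e^{-cnt}$; for $t>1$ this is trivial. If $\Theta(t)\le Ct^\beta$, take $t$ to be a small multiple of $u_n^{1/\beta}$. Then $u_n-u_{n+1}\ge cu_n^{1+1/\beta}$, so $u_n\le Cn^{-\beta}$. The claims follow from (\ref{eq:delta}).
\end{proof}

\subsection{Exponents for smooth targets}\label{sec:exponent}

Now let $\xi=\nabla U$. Suppose that $\pi$ is smooth, $\pi(x)\asymp(1+|x|)^{-d-\nu}$ with $\nu>0$, and $|\nabla^2U(x)|=O(|x|^{-2})$ at infinity. Two numbers describe the order at which spherical symmetry is broken.
\begin{itemize}
\item At the origin, let $k\ge1$ be the lowest degree for which the homogeneous Taylor term $p_k$ of $\log\pi$ is not a function of $|x|$. We assume that $k$ is finite.
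\item At infinity, we assume that there are $x_*\in\R^d$, $l\ge0$ and a non-constant $C^1$ function $u$ on the unit sphere such that, in polar coordinates $x=x_*+s\theta$,
\[
s\,\partial_sU\to\nu,\qquad s^{l}\,\nabla_\theta U\to\nabla_\theta u\qquad(s\to\infty)
\]
uniformly in $\theta$. If $l=1$, we require that $u$ is not affine, since an affine term is removed by moving $x_*$.
\end{itemize}

\begin{theorem}\label{thm:exponent}
Under these assumptions, with $L=1$ and the convention $\nu/0=\infty$, let
\[
\beta=\min\Bigl\{\frac{\max\{d,\,2k+2\}}{2k},\ \frac{\nu}{\min\{2l,\,d+2\}}\Bigr\}.
\]
Then $\Delta(n)=n^{-\beta+o(1)}$. If $d\ne2k+2$ and $2l\ne d+2$, then $\Delta(n)\asymp n^{-\beta}$.
\end{theorem}

\begin{proof}
Condition (A1) is clear. For all small and all large $s$, the maps $\theta\mapsto\xi(s\theta)/|\xi(s\theta)|$ are Lipschitz with a common constant, and $\theta^\top\xi(s\theta)$ does not vanish. They are therefore homotopic to $\theta\mapsto\pm\theta$, and hence onto. A Lipschitz surjection of the sphere pushes the uniform distribution to a measure that is at least $c$ times uniform, where $c$ depends only on $d$ and the Lipschitz constant. This gives (A2) for small and for large $r$. For the remaining $r$, compare $\lambda_r$ with $\lambda_{r_0}$ for a fixed small $r_0$.

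Next we compute $D$. We treat the two ends together. Put $(x_0,\kappa)=(0,k+1)$ as $s\to0$, and $(x_0,\kappa)=(x_*,1-l)$ as $s\to\infty$. Write $z=x_0+st\theta$ with $1\le t<2$, and $a=(x_0+s^\kappa a')\cos h$. By (\ref{eq:T}),
\begin{equation}\label{eq:rescaled}
\frac{T_za-a}{2s^\kappa\cos h}=s^{1-\kappa}t\,\Lambda(z)\theta-\Lambda(z)a'.
\end{equation}
If $\xi(z)$ is parallel to $\theta+\tau$ with $\tau\perp\theta$, then $\Lambda(z)\theta=(|\tau|^2\theta-\tau)/(1+|\tau|^2)$. Here $\tau=(st)^k(\nabla_\theta p_k/d+o(1))$ at the origin, and $\tau=(st)^{-l}(\nabla_\theta u/\nu+o(1))$ at infinity. Consequently, uniformly in $t$ and $\theta$,
\[
\Lambda(z)\to\Lambda_0(\theta),\qquad s^{1-\kappa}t\,\Lambda(z)\theta\to t^\kappa w(\theta).
\]
The continuous function $w$ is not identically zero, and $\Lambda_0(\theta)$ is the projection orthogonal to a vector whose inner product with $\theta$ is positive. Taking $a'=0$ shows that $|T_za-a|\le Cs^\kappa$ for $a=x_0\cos h$.

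We claim that, conversely, for $s$ near either end and every $a$, the average of $\min\{1,|T_za-a|^2/s^{2\kappa}\}$ over the shell $\{s\le|z-x_0|<2s\}$ is at least $c$. Otherwise (\ref{eq:rescaled}) tends to zero in measure along some sequence of pairs $(s,a')$. If $a'$ is unbounded, a limit $e$ of $a'/|a'|$ satisfies $\Lambda_0(\theta)e=0$ for all $\theta$, which fails for $\theta\perp e$. If $a'$ is bounded, a limit satisfies $t^\kappa w(\theta)=\Lambda_0(\theta)a'$ for all $t$ and $\theta$. This forces $\kappa=0$, that is, $l=1$, and then $\nabla_\theta u=-\nu(I-\theta\theta^\top)a'$. So $u$ is affine, which we excluded.

Let $\delta(s)=s^{k+1}$ for $s\le1$ and $\delta(s)=s^{1-l}$ for $s\ge1$. The two estimates give
\begin{equation}\label{eq:sum}
D(r)\asymp\sum_{s\in2^{\mathbb Z}}\Bigl(\frac{\min\{s,r\}}{\max\{s,r\}}\Bigr)^d\min\Bigl\{1,\frac{\delta(s)^2}{r^2}\Bigr\}.
\end{equation}
For the lower bound, sum the claim over the shells near the two ends; the finitely many other terms are comparable to the term of one fixed small shell. For the upper bound, take $a=0$ if $r\le1$ and $a=x_*\cos h$ if $r>1$. The points $z$ away from the corresponding end contribute $O(r^d)$ and $O(r^{-d-2})$ respectively, which is again the order of the term of a fixed small shell.

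Summing the geometric series in (\ref{eq:sum}), we find $D(r)\asymp r^{\gamma_0}$ as $r\to0$ and $D(r)\asymp r^{-\gamma_\infty}$ as $r\to\infty$, where
\[
\gamma_0=\min\Bigl\{2k,\frac{dk}{k+1}\Bigr\},\qquad\gamma_\infty=\min\{2l,d+2\}.
\]
There is an extra factor $|\log r|$ at the origin if $d=2k+2$, and at infinity if $2l=d+2$. Since $\gamma_0<d$, condition (A3) holds. Finally, $\Pi(|x|\le r)\asymp r^d$ for small $r$, and $\Pi(|x|\ge r)\asymp r^{-\nu}$ for large $r$. Hence $\Theta(t)\asymp t^\beta$ with $\beta=\min\{d/\gamma_0,\nu/\gamma_\infty\}$, up to logarithmic factors in the two borderline cases. Apply Theorem \ref{thm:rate}, taking $t=(\log n)^2/n$ in those cases.
\end{proof}

\begin{example}[Student distribution]\label{ex:student}
Let $\pi(x)\propto(\nu+(x-\mu)^\top\Sigma^{-1}(x-\mu))^{-(d+\nu)/2}$, with $d\ge5$ and $\nu\le2d$. Here $\mu$ and $\Sigma$ are the location and scale that remain after preconditioning.
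\begin{enumerate}
\item If $\mu\ne0$ and $\Sigma$ is not a multiple of $I$, then $k=1$ and $l=0$. Thus $\Delta(n)\asymp n^{-d/2}$.
\item If $\mu\ne0$ and $\Sigma=I$, then $k=1$. For $x_*=(d+\nu)\mu/\nu$, the terms of order $1/s$ cancel, and
\[
U(x_*+s\theta)=\text{(a function of $s$)}+\frac{d(d+\nu)}{\nu}\,\frac{(\mu^\top\theta)^2}{s^2}+O(s^{-3}),
\]
also after differentiation in $\theta$. Thus $l=2$ and $\Delta(n)\asymp n^{-\nu/4}$.
\item If $\mu=0$ and $\Sigma=I$, then the chain is reducible.
\end{enumerate}
For comparison, the random-walk Metropolis kernel with Gaussian increments has exponent $\nu/2$ for Student targets \citep{JR,Qin}.
\end{example}

\begin{remark}
In the second case with $\nu<4$, some bounded function has infinite asymptotic variance. Indeed, by (\ref{eq:test}) and Jensen's inequality for the spectral measure, the test function at radius $r$ has asymptotic variance at least $c\,m(r)/D(r)\asymp r^{4-\nu}$. This is unbounded, and the uniform boundedness principle applies on $L^\infty(\Pi)$.
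\end{remark}

\section{Exponentially ergodic kernels}\label{sec:general}

\subsection{Conserved radius as the only obstruction}

Now let $P$ be any $\Pi$-invariant Markov kernel on $\R^d$ that is irreducible and aperiodic, and for which compact sets are small \citep{MT}. It need not be reversible. Write $(X_n)$ for the chain, and $\langle x\rangle=(1+|x|^2)^{1/2}$. We assume the following.
\begin{itemize}
\item[(B1)] For some regularly varying function $F$ of index $-\nu<0$, the measures $\Pi(r\,\cdot)/F(r)$ converge vaguely on $\R^d\setminus\{0\}$, as $r\to\infty$, to $M=\nu s^{-\nu-1}\dif s\,\sigma(\dif\theta)$. The measure $\sigma$ has full support on the unit sphere.
\item[(B2)] There is a Markov kernel $P_\infty$ on $\R^d\setminus\{0\}$ such that, whenever $r_n\to\infty$ and $x_n\to x\ne0$, the law of $X_1/r_n$ given $X_0=r_nx_n$ converges weakly to $P_\infty(x,\cdot)$.
\item[(B3)] For some $a_0>0$, we have $\sup_x\E_x[(\langle X_1\rangle/\langle x\rangle)^{a_0}]<\infty$.
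\end{itemize}
By (B2), the kernel $P_\infty$ is Feller and commutes with dilations, and the convergence is locally uniform on bounded continuous test functions. The directions of the limit chain therefore form a Markov chain on the sphere, with a Feller kernel $\widehat P$.
\begin{itemize}
\item[(B4)] The kernel $\widehat P$ is $\sigma$-irreducible.
\end{itemize}

\begin{definition}[Conserved radius]
A radius is a continuous function $N:\R^d\setminus\{0\}\to(0,\infty)$ with $N(rx)=rN(x)$ for $r>0$. We set $N(0)=0$. It is conserved if $P_\infty(x,\{y:N(y)=N(x)\})=1$ for all $x\neq0$.
\end{definition}

\begin{theorem}\label{thm:general}
Under (B1)--(B4), the kernel $P$ is exponentially ergodic if and only if there is no conserved radius. In that case there are $a>0$ and $\rho<1$ such that
\[
\|P^n(x,\cdot)-\Pi\|_{\mathrm{TV}}\le C\langle x\rangle^a\rho^n\qquad(x\in\R^d,\ n\ge1).
\]
\end{theorem}

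\begin{proof}
For a unit vector $\theta$, let $Y_\theta\sim P_\infty(\theta,\cdot)$.

(a) We first pass the invariance of $\Pi$ to the limit. Let $f\ge0$ and $0\le\zeta\le1$ be continuous with compact support in $\R^d\setminus\{0\}$. By invariance,
\[
\int f(x/r)\,\Pi(\dif x)\ge\int\zeta(x/r)\,\E_x[f(X_1/r)]\,\Pi(\dif x).
\]
Divide by $F(r)$, let $r\to\infty$, and then let $\zeta\uparrow1$. This gives $MP_\infty\le M$. Evaluating both sides on $\{N>1\}$, we obtain, for every radius $N$,
\begin{equation}\label{eq:moment}
\int\E[N(Y_\theta)^\nu]\,\sigma(\dif\theta)\le\int N(\theta)^\nu\,\sigma(\dif\theta).
\end{equation}

(b) Next we choose the radius. By (B4) and the Feller property, the sphere is petite, and $\overline P=(I+\widehat P)/2$ is uniformly ergodic \citep[Proposition 6.2.8 and Theorem 16.2.2]{MT}. For $b>0$, put
\[
g_b(\theta)=\E\max\{\log|Y_\theta|,-b\},
\]
and let $\chi$ be the mean of $g_b$ under the invariant distribution of $\overline P$. The function $g_b$ is continuous by (B3). The series $\varphi=\frac12\sum_{n\ge0}\overline P^n(g_b-\chi)$ converges uniformly. Thus $\varphi$ is continuous,
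\[
\varphi-\widehat P\varphi=g_b-\chi,\qquad\|\varphi\|_\infty\le C\|g_b\|_\infty,
\]
with $C$ independent of $b$. The laws of $Y_\theta$ are tight on $\R^d\setminus\{0\}$, so $\|g_b\|_\infty=o(b)$ as $b\to\infty$. We can therefore fix $b$ with $\nu(b-2\|\varphi\|_\infty)>1$. Let $N(x)=|x|e^{\varphi(x/|x|)}$, and put
\[
Z=\log\frac{N(Y_\theta)}{N(\theta)},\qquad
Z_b=\max\{\log|Y_\theta|,-b\}+\varphi(Y_\theta/|Y_\theta|)-\varphi(\theta).
\]
Then $Z\le Z_b$, and $\E Z_b=\chi$ for every $\theta$. If $Z\ne Z_b$, then $1+\nu Z_b<0$ by the choice of $b$. In all cases, therefore, $e^{\nu Z}\ge1+\nu Z_b$, with equality only if $Z=0$. Hence
\[
\E[N(Y_\theta)^\nu]\ge(1+\nu\chi)N(\theta)^\nu.
\]
Comparison with (\ref{eq:moment}) shows that $\chi\le0$. If $\chi=0$, then $Z=0$ almost surely for $\sigma$-almost every $\theta$. By the Feller property and the full support of $\sigma$, this holds for every $\theta$, and $N$ is conserved.

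(c) Suppose that there is no conserved radius, so that $\chi<0$. The variable $Z_b$ is bounded below and has an exponential moment, uniformly in $\theta$. For small $a\in(0,a_0)$,
\[
\E e^{aZ}\le\E e^{aZ_b}\le1+a\chi+Ca^2<1.
\]
Let $V=1+N^a$. By (B2) and the uniform integrability given by (B3), we have $\limsup_{|x|\to\infty}PV(x)/V(x)<1$. Also, $PV$ is locally bounded. The stated bound follows from Theorem 15.0.1 of \citet{MT}.

(d) Conversely, let $N$ be a conserved radius, and fix a ball $B$ with $\Pi(B)>0$. Let $\epsilon>0$. By (B2), there is $r$ such that $B\subset\{N<r\}$ and
\[
P(x,\{y:N(y)\ge e^{-\epsilon}N(x)\})\ge e^{-\epsilon}\qquad\text{whenever }N(x)\ge r.
\]
Let $\tau_B$ be the hitting time of $B$. By (B1), for all large $n$,
\[
\mathbb P_\Pi(\tau_B>n)\ge e^{-\epsilon n}\,\Pi(N>re^{\epsilon n})\ge e^{-(\nu+2)\epsilon n}.
\]
Since $\epsilon$ is arbitrary, $\tau_B$ has no exponential moment under $\mathbb P_\Pi$. For an exponentially ergodic chain, the hitting time of every set of positive probability has such a moment \citep[Theorems 14.3.7, 15.0.1 and 15.2.6]{MT}. Thus $P$ is not exponentially ergodic.
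\end{proof}

\subsection{Haar mixture of the Hamiltonian kernel}

\citet{KS} did not use the Hamiltonian flow because it violates their density preserving condition. That condition is not needed if the acceptance probability includes the auxiliary variables. Theorem \ref{thm:general} then applies for every step size and every number of leap-frog steps.

\begin{example}[Haar mixture Hamiltonian kernel]
Suppose that $\pi$ is positive and $C^2$, with $|\nabla^i\log\pi(x)|\le C\langle x\rangle^{-i}$ for $i=1,2$. Suppose also that $r^{d+\nu}\pi(rx)\to p(x)>0$ locally uniformly on $\R^d\setminus\{0\}$, where $\nu>0$. From $x$, draw $g\sim\mathcal G(d/2,\langle x\rangle^2/2)$ and $v\sim\mathcal N_d(0,g^{-1}I)$. Make $L$ leap-frog steps of size $h>0$ for $\dot x=v$, $\dot v=g^{-1}\nabla\log\pi(x)$. Accept according to the ratio of the joint density
\[
\pi(x)\langle x\rangle^dg^{d-1}e^{-W},\qquad W=g(\langle x\rangle^2+|v|^2)/2.
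\]
This kernel is $\Pi$-reversible. We show that it is exponentially ergodic.

Condition (B1) is clear. The acceptance probability $\alpha$ is at most the square root of the density ratio, so $\alpha\cdot(\langle y\rangle/\langle x\rangle)^{\nu/2}\le Ce^{W/2}$, with $W$ evaluated at the start. Since $W\sim\mathcal G(d,1)$, (B3) holds with $a_0=\nu/2$.

The rescaled gradients converge locally uniformly to $\nabla\log p$, which is locally Lipschitz and homogeneous of degree $-1$. Thus (B2) holds provided that the positions $x_i$ of the limiting leap-frog path avoid the origin almost surely. The points $y_i=\sqrt g\,x_i$ satisfy $y_{i+1}=2y_i-y_{i-1}+h^2\nabla\log p(y_i)$, and $(y_0,y_1)$ has a density on the $(d+1)$-dimensional set $\R_+x\times\R^d$. Running the recursion backwards, the initial pairs that first reach the origin at step $i$ form a locally Lipschitz image of a subset of $\R^d$. They therefore have probability zero.

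Finally, restrict to $|v|\le\langle x\rangle/(4Lh)$ and $K\le g\langle x\rangle^2\le2K$, with $K$ large. The map $v\mapsto y$ then differs from $v\mapsto x+Lhv$ by a map of size $O(\langle x\rangle/K)$ and Lipschitz constant $O(1/K)$, and $\alpha$ is bounded below. Hence $P(x,\dif y)\ge c\langle x\rangle^{-d}\dif y$ on $\{|y-x|\le\langle x\rangle/8\}$. So $P$ is irreducible and aperiodic, and compact sets are small. The bound passes to $P_\infty$, which gives (B4) and rules out a conserved radius.
\end{example}

\subsection{Weave kernel with a perturbed bounce}

To repair the Weave kernel, it is enough to stop the axes from meeting. Fix $\epsilon>0$ and let $L=1$. At each iteration draw $\eta\sim\mathcal N_d(0,I)$, and bounce with the field $\xi/|\xi|+\epsilon\eta$, reading $\xi/|\xi|$ as zero where $\xi=0$. The resulting kernel $P_\epsilon$ is a mixture of Haar-Weave-Metropolis kernels. It is therefore $\Pi$-reversible, and it needs no extra evaluation of the target.

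\begin{proposition}
For every target, $P_\epsilon$ is exponentially ergodic whenever the mixed preconditioned Crank--Nicolson kernel $P_*$ with proposal density $q$ is exponentially ergodic.
\end{proposition}

\begin{proof}
Given $z$, the direction $n$ of the axis has a density that is bounded below. Put $w=z\cos h$. If $n$ makes an angle $\phi\in[0,\pi/2]$ with the line through $x-w$, then $y-w$ makes an angle $2\phi$ with $x-w$. Since $\sin^{d-2}\phi\ge2^{2-d}\sin^{d-2}(2\phi)$, the law of $y$ is at least $c$ times the uniform distribution on the sphere with centre $w$ through $x$. By the coarea formula for $|y-w|^2-|x-w|^2$, the proposal dominates the density
\[
\frac{c}{|x-y|}\int_{|w-x|=|w-y|}q(x,w/\cos h)\,|x-w|^{2-d}\,\dif w,
\]
where $\dif w$ is the surface measure on the bisecting hyperplane. Keep only those $w$ whose distance from $(x+y)/2$ is between $|x|+|y|$ and $2(|x|+|y|)$. By (\ref{eq:q}), the density is at least $c\,q(x,y)$, and we may take $c<1$.

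Both proposals are reversible for $|x|^{-d}\dif x$, and they share the acceptance probability. Hence $P_\epsilon=cP_*+(1-c)P'$ for a $\Pi$-reversible Markov kernel $P'$. Thus $P_\epsilon$ inherits irreducibility and the spectral gap from $P_*$.
\end{proof}

In particular, $P_\epsilon$ is exponentially ergodic for the heavy-tailed and light-tailed classes for which \citet{K17} proved this property of $P_*$.

\section{Discussion}

The Haar mixture makes the size of a step proportional to $|x|$. Under the conditions of Theorem \ref{thm:general}, this is all that exponential ergodicity requires, unless the transform conserves a radius in the limit. The Weave transform always conserves one at the origin, and it conserves another at infinity when the tails are round. These facts are compatible with the experiments of \citet{KS}. In high dimensions a neighbourhood of the origin has very little mass, and a rate $n^{-d/2}$ is hard to tell from an exponential one. The obstruction at infinity is more serious, because it appears precisely when the preconditioner is accurate.

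Some questions remain. For $L\ge2$ the proposal is no longer given by a single half-turn, and we have only the lower bound of Theorem \ref{thm:never}. The exact rate for light-tailed targets is also open. Finally, our constants depend on the dimension in an unspecified way, so they do not show how to tune the perturbation $\epsilon$ in high dimensions.

\end{document}
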